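# Sharp Spin and Closed-Loop Bias Limits for a Global Observer of Gyro Bias and Attitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** The observer of Chang and Lee recovers gyro bias and attitude globally and exponentially when the angular velocity is bounded. We determine how far this hypothesis can be relaxed. Given a continuous speed limit $w(t)\ge1$, cut time into intervals of lengths $\delta_n$ on which $w$ has integral one. The observer converges along all motions obeying the limit if and only if $\sum\delta_n^3=\infty$. The same series determines, up to constants, the best worst-case accuracy of any bias estimator under finite-energy attitude noise. We then feed the estimates to a standard geometric controller that compensates the gyroscopic torque. For a body with three distinct moments of inertia, and an observer started at the measured attitude with zero bias estimate, we find the exact bias bound under which all solutions stay bounded. For any gains, large biases in an open cone make such a body spin up exponentially even from rest.

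*Keywords:* Gyro bias, observer, lower bound, separation principle, rigid body

## 1. INTRODUCTION

Satellites and aerial vehicles obtain their attitude by combining vector measurements with a rate gyro, whose bias has to be estimated along the way. The usual model is
$$\dot R=R\hat\Omega,\qquad A=FR,\qquad \Omega_{\rm m}=\Omega+b,\qquad \dot b=0. \tag{1}$$
Here $R\in\mathrm{SO}(3)$ is the attitude, $\Omega$ the body angular velocity, and $b$ the bias. The matrix $A$ is assembled from the vector measurements, and $\Omega_{\rm m}$ is the gyro reading. Chang and Lee (2018) proposed the observer
$$\dot{\bar A}=\bar A\hat\Omega_{\rm m}-A\hat{\bar b}+k_P(A-\bar A),\qquad \dot{\bar b}=k_I\,\mathrm{Skew}(A^T\bar A)^\vee \tag{2}$$
on $\mathbb R^{3\times3}\times\mathbb R^3$. They proved that if $F$ is constant and invertible and $\Omega(t)$ is bounded, then $(\bar A,\bar b)$ converges exponentially to $(A,b)$ for all positive gains, biases and initial estimates. They also suggested using the estimates directly in a feedback law, and left the stability of that combination for future work.

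This paper examines the boundedness hypothesis. It matters most in feedback, where $\Omega$ is a state and its boundedness has to be proved.

Observers for (1) fall into two families. Those on $\mathrm{SO}(3)$ are almost global (Mahony et al., 2008) or hybrid (Berkane et al., 2017). Those in Euclidean space avoid the topological obstruction (Batista et al., 2012; Grip et al., 2015; Martin and Sarras, 2017). Bounded velocity is also assumed by Martin and Sarras (2017) and in the extension of (2) to matrix groups (Chang, 2019). Positive closed-loop results for other pairs of bias observer and controller are due to Thienel and Sanner (2003) and Espíndola and Tang (2022). Wu and Lee (2015) prove a separation property for an angular velocity observer under a restriction on the inertia matrix.

Our work also draws on general stability theory. The error equation of (2) is of the type studied by Morgan and Narendra (1977), whose criterion for *uniform* asymptotic stability already shows that fast oscillation of a regressor is harmful. Divergent series give sufficient conditions for nonuniform convergence of gradient estimators (Barabanov and Ortega, 2017). The form of our criterion is modeled on the one of Hatvani et al. (1995) for damped oscillators. It is also classical that a decaying estimation error can destabilize a nonlinear loop (Krstić et al., 1995). In our examples the mechanism is different: the loop prevents the error from decaying.

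We prove three results, which to our knowledge are new. First, we give a necessary and sufficient condition on a speed limit $w$ for (2) to converge along all motions obeying it. For nondecreasing $w$ it reads $\int_0^\infty w^{-2}dt=\infty$. Second, under finite-energy noise in $A$, no estimator of any structure tolerates a larger class of speed limits. Finally, we combine (2) with the controller of Lee et al. (2010) for a constant target attitude. Let $k_\Omega$ be its damping gain and $J_1\le J_2\le J_3$ the moments of inertia. With $\bar A(0)=A(0)$ and $\bar b(0)=0$, all solutions are bounded for all $\|b\|\le B$ if and only if
$$B^2(J_3-J_2)(J_2-J_1)\le k_\Omega^2 .$$
Thus the observer needs no bias bound, but for distinct moments of inertia this closed loop does. For large biases in an open cone, it diverges from every initial state in a prescribed compact set.

## 2. MAIN RESULTS

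Notation and three auxiliary lemmas are collected in the Appendix. We work under the following assumptions.

**Assumption 2.1.** The matrix $F$ is constant and invertible, and $k_P,k_I>0$.

**Assumption 2.2.** A continuous function $w:[0,\infty)\to[1,\infty)$ is given. The angular velocity is continuous and satisfies $\|\Omega(t)\|\le w(t)$ for all $t\geq0$.

We call such a motion *admissible*. Define
$$\int_0^{t_n}w\,dt=n,\qquad \delta_n=t_{n+1}-t_n\le1,\qquad S_n=\sum_{j=0}^{n-1}\delta_j^3,\qquad S_\infty=\lim_{n\to\infty} S_n .$$
So $\delta_n$ is the time needed to turn through one radian at full speed, and $t_n\to\infty$.

Let $E_A=A-\bar A$, $e=b-\bar b$, $X=F^{-1}E_AR^T$ and $G=F^TF$. From (1) and (2) we get $\dot E_A=E_A\hat\Omega_{\rm m}-A\hat e-k_PE_A$, and
$$\dot X=X\widehat{Rb}-\widehat{Re}-k_PX,\qquad \dot e=k_IR^T\mathrm{Skew}(GX)^\vee. \tag{3}$$
We use a multiple of the Lyapunov function of Chang and Lee without its cross term:
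$$V=\|e\|^2+\frac{k_I}2\|E_A\|^2,\qquad \dot V=-k_Pk_I\|E_A\|^2,\qquad \|E_A\|=\|FX\|. \tag{4}$$
In this section $c$ and $C$ denote positive constants that depend only on $F,k_P,k_I,\|b\|$ and may change from line to line.

**Theorem 2.3.** *Under Assumptions 2.1 and 2.2, the following hold for every bias $b$.*

1. *Every admissible motion and every initial estimate give $V(t_n)\le V(0)\exp(-cS_n)$ for all $n$.*
2. *If $\delta_n\to0$, some admissible motion and initial estimate give $V(t_n)\ge\exp(-CS_n)$ for all $n$.*
3. *The observer converges along all admissible motions from all initial estimates if and only if $S_\infty=\infty$. If $S_\infty<\infty$, there is an admissible motion along which $\bar b\not\to b$ for almost every initial estimate.*

**Proof.** *Statement 1.* Work on $[t_n,t_{n+1}]$, and put $\delta=\delta_n$, $e_0=e(t_n)$ and $D=\int\|X\|^2dt$. Then $\int\|X\|dt\le\sqrt{\delta D}$, so $\|e-e_0\|\le C\sqrt{\delta D}$ by (3).

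Multiply the first equation in (3) by the tent function $\varphi_n$ of Lemma A.1 and integrate by parts. This gives $\|\int\varphi_nRe\,dt\|\le C\sqrt{\delta D}$. By statement 3 of that lemma,
$$\frac{\delta^2}8\|e_0\|\le\Big\|\int\varphi_nRe_0\,dt\Big\|\le C\sqrt{\delta D}.$$
Hence $\|e\|^2\le CD/\delta^3$ on the whole interval. At some point of the interval we also have $\|X\|^2\le D/\delta$. Since $V$ is nonincreasing,
$$V(t_{n+1})\le C\delta^{-3}D\le C\delta^{-3}\big(V(t_n)-V(t_{n+1})\big).$$
As $\delta\le1$, this implies $V(t_{n+1})\le\exp(-c\delta^3)V(t_n)$, and statement 1 follows.

*Statement 2.* We steer the body so that $X$ stays small compared with $e$. Fix a large $N$. At time $t_N$ take $R=I$, $X=0$ and $\|e\|=1$. On $[0,t_N]$ let the body rest and solve (3) backward, so that $V\ge1$ there.

For $t\ge t_N$, as long as $e\ne0$, put
$$Z=X/\|e\|,\qquad y=\mathrm{Skew}(Z)^\vee,\qquad \Sigma=\mathrm{Sym}(Z).$$
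Let $u$ pursue $y$ in the sense of the Appendix, with $u(t_N)=e(t_N)$, and set
$$\Omega=R^T(u\times\dot u)-\frac{e\times\dot e}{\|e\|^2}, \tag{5}$$
where $\dot e$ is given by (3). This defines the motion successively on the intervals of the pursuit rule, and $\Omega$ is continuous.

Both $Re/\|e\|$ and $u$ solve $\dot x=(u\times\dot u)\times x$, so they coincide. Therefore
$$\dot Z=Z\widehat{Rb}-\hat u-(k_P+r)Z,\qquad r=\frac{d}{dt}\log\|e\|,\qquad |r|\le\frac{\|\dot e\|}{\|e\|}\le C\|Z\|.$$
Choose $\rho\in(0,1]$, independently of $N$, so small that $\|Z\|\le\rho$ implies
$$\|\dot e\|/\|e\|\le\min\{1/2,\,k_P/2\},\qquad \|\dot y+u\|\le1/3 .$$
While $\|Z\|\le\rho$, formula (5) gives $\|\Omega\|\le w/2+1/2\le w$, and Lemma A.2 applies. Since $\langle\Sigma,\Sigma\widehat{Rb}\rangle=0$, we also have
$$\frac d{dt}\|\Sigma\|^2\le-\frac{k_P}2\|\Sigma\|^2+C\|y\|^2,\qquad\Sigma(t_N)=0 .$$
Together with Lemma A.2, this yields
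$$\|Z\|\le C\sup_{j\ge N}\delta_j,\qquad \int_{t_N}^{t_n}\|Z\|^2dt\le CS_n. \tag{6}$$
Take $N$ so large that the first bound is at most $\rho/2$. Then $\|Z\|$ never reaches $\rho$. Moreover, $V\le C\|e\|^2$ and $\dot V\ge-C\|Z\|^2V$, so $e$ cannot reach zero in finite time. The construction therefore continues forever, and (6) gives $V(t_n)\ge\exp(-CS_n)$.

*Statement 3.* If $S_\infty=\infty$, apply statement 1. Otherwise $\delta_n\to0$, and statement 2 gives a motion and a solution with $V\not\to0$. Along this fixed motion (3) is linear, so the initial errors for which $V\to0$ form a proper subspace. Outside this subspace $e\not\to0$, because $e\to0$ would force $X\to0$ through $\frac d{dt}\|X\|^2\le-k_P\|X\|^2+C\|e\|^2$. ∎

**Corollary 2.4.** *If $w$ is nondecreasing, then $|S_n-\int_0^{t_n}w^{-2}dt|\le1$, so the criterion becomes $\int_0^\infty w^{-2}dt=\infty$. For $w=(1+t)^\gamma$ with $\gamma\geq0$, it holds exactly when $\gamma\le1/2$.*

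**Proof.** Both $\delta_j^3$ and $\int_{t_j}^{t_{j+1}}w^{-3}\,w\,dt$ lie in $[w(t_{j+1})^{-3},w(t_j)^{-3}]$. The lengths of these intervals add up to at most one. ∎

**Remark 2.5.** 1. A constant $w$ recovers the theorem of Chang and Lee. If the power supplied to a rigid body is bounded, its kinetic energy grows at most linearly. This is the critical case $\gamma=1/2$, and the error then decays at least as a power of $t$.

2. The integral test fails without monotonicity. Let $w$ be $1$ plus a sum of bumps, where the $k$th bump, $k\ge1$, has integral one and support in $[\sqrt k,\sqrt k+4^{-k}]$. At most two of the $t_n$ lie in $[\sqrt k,\sqrt{k+1})$, and for these $\delta_n\le\sqrt{k+2}-\sqrt k\le k^{-1/2}$. So $S_\infty<\infty$, although $w=1$ outside a set of finite measure.

We next compare (2) with arbitrary estimators. With exact data one could use $b=\Omega_{\rm m}-(A^{-1}\dot A)^\vee$, so a lower bound has to allow some noise. Suppose that $\Omega_{\rm m}$ is known exactly on $[0,t_n]$, together with a signal $A_{\rm m}$ satisfying
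$$\int_0^{t_n}\|A_{\rm m}-A\|^2dt\le\sigma^2 .$$
An *estimator* is any map from these data to a vector $\tilde b$. It may use $F$, $w$ and $\sigma$. Define
$$\mathcal R_n(\sigma)=\inf_{\text{estimators}}\ \sup\ \min\{1,\|\tilde b-b\|\},$$
where the supremum is over all biases, admissible motions and such signals $A_{\rm m}$.

**Theorem 2.6.** *Under Assumptions 2.1 and 2.2, there are $c,C>0$, depending only on $F$, such that for all $n\ge1$ and $\sigma>0$,*
$$c\min\Big\{1,\frac{\sigma}{\sqrt{S_n}}\Big\}\le\mathcal R_n(\sigma)\le C\min\Big\{1,\frac{\sigma}{\sqrt{S_n}}\Big\}.$$
*If $S_\infty<\infty$, then for every $\sigma>0$ a single record $(\Omega_{\rm m},A_{\rm m})$ on $[0,\infty)$ arises from two admissible motions with different biases, each with noise energy at most $\sigma^2$.*

**Proof.** Suppose two motions $R$ and $\tilde R$ have the same gyro reading and biases $b$ and $b-d$. Then $Q=\tilde RR^T$ satisfies
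$$\dot Q=Q\widehat{Rd},\qquad\|I-Q\|=\|R-\tilde R\|. \tag{7}$$

*Upper bound.* Let $R$ be admissible. Integrate $\widehat{Rd}=\frac d{dt}(Q-I)-(Q-I)\widehat{Rd}$ against $\varphi_j$. Lemma A.1 gives
$$\frac{\sqrt2}8\,\delta_j^2\|d\|\le(1+\|d\|)\Big(\delta_j\int_{t_j}^{t_{j+1}}\|I-Q\|^2dt\Big)^{1/2}.$$
Squaring and summing over $j<n$,
$$\int_0^{t_n}\|R-\tilde R\|^2dt\ge\frac{S_n}{32}\Big(\frac{\|d\|}{1+\|d\|}\Big)^2. \tag{8}$$
Let the estimator return any $\tilde b$ for which some motion $\tilde R$ with angular velocity $\Omega_{\rm m}-\tilde b$ satisfies $\int_0^{t_n}\|A_{\rm m}-F\tilde R\|^2dt\le\sigma^2$. Such a value exists, since the true bias qualifies. The left side of (8) is then at most $C\sigma^2$, which proves the upper bound.

*Lower bound.* Let $0<\|d\|\le1/400$, $R(0)=\tilde R(0)=I$ and $y=\mathrm{Skew}(I-Q)^\vee/\|d\|$. Let $u$ pursue $y$, with $N=0$ and $u(0)=d/\|d\|$. Give $R$ the angular velocity $\Omega=R^T(u\times\dot u)$, and give $\tilde R$ the angular velocity $\Omega+d$. Both motions are admissible, and $Rd=\|d\|u$.

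By (7), $\|\dot y+u\|\le\|I-Q\|$. As long as $\|I-Q\|\le1/3$, Lemmas A.1 and A.2 give
$$\|I-Q\|\le2\|d\|\|y\|\le128\|d\|<1/3 .$$
So these bounds hold forever, and Lemma A.2 yields
$$\int_0^{t_n}\|FR-F\tilde R\|^2dt\le C\|d\|^2S_n\quad\text{for all }n .$$
Take $\|d\|=c\min\{1,\sigma/\sqrt{S_n}\}$ with $c$ small. The record $(\Omega+b,F\tilde R)$ is then compatible with both $b$ and $b-d$. Every estimator errs by at least $\|d\|/2$ for one of them. If $S_\infty<\infty$, use $S_\infty$ in place of $S_n$ in the choice of $d$. ∎

## 3. CLOSED-LOOP RESULTS

We now add the dynamics, written in principal axes, and the controller of Lee et al. (2010) with target $R=I$, evaluated at the estimates:
$$J\dot\Omega=J\Omega\times\Omega+\tau,\qquad \tau=\bar\Omega\times J\bar\Omega-k_\Omega\bar\Omega-k_R\,\mathrm{Skew}(\bar R)^\vee. \tag{9}$$
Here $\bar R=F^{-1}\bar A$, $\bar\Omega=\Omega_{\rm m}-\bar b$, $k_R,k_\Omega>0$, and $J=\mathrm{diag}(J_1,J_2,J_3)$ with $0<J_1\le J_2\le J_3$. We keep Assumption 2.1 and impose no speed limit. Put
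$$b_*=\frac{k_\Omega}{\sqrt{(J_3-J_2)(J_2-J_1)}},$$
with $b_*=\infty$ if two moments of inertia coincide.

**Theorem 3.1.** *Every solution of (1), (2), (9) exists for all $t\ge0$, and the following hold.*

1. *If $V(0)\le b_*^2$, then $V\to0$ exponentially, $\Omega\to0$ and $\mathrm{Skew}(R)\to0$. That is, the body approaches the equilibrium set of the state-feedback loop.*
2. *Let $J_1<J_2<J_3$ and $\eta>b_*$. There are biases arbitrarily close to $(0,\eta,0)$, and initial states with $\bar A(0)=A(0)$ and $\bar b(0)=0$, for which $e(t)\to(0,\eta,0)$ and $t^{-1}\log\|\Omega(t)\|$ has a positive limit.*
3. *Let $J_1<J_2<J_3$. There is a nonempty open cone $\mathcal K\subset\mathbb R^3$, depending only on $J$, with the following property. For any $F$, any gains and any compact set $\mathcal D$ of initial states $(R,\Omega,\bar A,\bar b)$, there are $c,C>0$ such that, if $b\in\mathcal K$ and $\|b\|\ge C$, every solution starting in $\mathcal D$ satisfies*
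$$\|\Omega(t)\|\ge c\|b\|\exp(c\|b\|t),\qquad\|e(t)\|\ge\|b\|/2\qquad\text{for all }t\ge C/\|b\|.$$

**Proof.** Let $a_1=(J_3-J_2)/J_1$, $a_2=(J_3-J_1)/J_2$, $a_3=(J_2-J_1)/J_3$, and
$$M(x)=\begin{bmatrix}0&a_1x_3&a_1x_2\\-a_2x_3&0&-a_2x_1\\a_3x_2&a_3x_1&0\end{bmatrix},\qquad L(x)=M(x)-k_\Omega J^{-1}. \tag{10}$$
Then $JM(x)\Omega=x\times J\Omega+\Omega\times Jx$. Since $\bar\Omega=\Omega+e$ and $\bar R=(I-X)R$, equation (9) becomes
$$\dot\Omega=L(e)\Omega+g,\qquad g=\tfrac12M(e)e-J^{-1}\big(k_\Omega e+k_R\mathrm{Skew}((I-X)R)^\vee\big). \tag{11}$$
By (4), the quantities $X$, $e$ and $g$ are bounded. Hence solutions exist for all $t\geq 0$.

*Statement 1.* We first show that $\Omega$ is bounded. Suppose that the moments are distinct. Theorem 2.3 with $w=\max\{1,\|\Omega\|\}$ gives $\|e(t)\|^2\le V(t_1)<b_*^2$ for $t\ge t_1$. For $W=\frac12\sum_i\Omega_i^2/a_i$, equation (11) gives
$$\dot W=2e_2\Omega_1\Omega_3-k_\Omega\Big(\frac{\Omega_1^2}{J_3-J_2}+\frac{\Omega_2^2}{J_3-J_1}+\frac{\Omega_3^2}{J_2-J_1}\Big)+O(\|\Omega\|),$$
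where $e_2$ is the second component of $e$. The quadratic part is negative definite exactly when $|e_2|<b_*$. Thus $\dot W\le-c\|\Omega\|^2+C\|\Omega\|$ for $t\geq t_1$, and $\Omega$ is bounded.

If $J_2=J_3$, then $a_1=0$, so $\Omega_1$ is bounded by (11). Also $a_2=a_3$, so the terms in $\Omega_2\Omega_3$ cancel in the derivative of $\Omega_2^2+\Omega_3^2$, and this sum is bounded too. The case $J_1=J_2$ is the same with indices 1 and 3 exchanged.

Theorem 2.3 with a constant $w$ now shows that $V\to0$ exponentially. Furthermore,
$$\frac d{dt}\Big(\frac12\langle\Omega,J\Omega\rangle+\frac{k_R}2\operatorname{tr}(I-R)\Big)=-k_\Omega\|\Omega\|^2+O(\sqrt V),$$
so $\Omega$ is square integrable. The state stays in a compact set, so $\dot\Omega$ and $\ddot\Omega$ are bounded. Barbalat's lemma gives $\Omega\to0$ and then $\dot\Omega\to0$. By (11), $\mathrm{Skew}(R)\to0$.

*An averaging identity.* Where $\Omega\ne0$, put $\varepsilon=1/\|\Omega\|$, $v=\varepsilon\Omega$ and $\nu=Rv$. Then
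$$\dot v=(I-vv^T)(L(e)v+\varepsilon g),\qquad\dot\varepsilon=-\varepsilon\langle v,L(e)v+\varepsilon g\rangle,\qquad\dot\nu=R\dot v. \tag{12}$$
Since $\varepsilon\dot R\hat v=R\hat v^2=\nu v^T-R$, we have
$$R=\nu v^T-\frac d{dt}(\varepsilon R\hat v)+R\frac d{dt}(\varepsilon\hat v). \tag{13}$$
The last term is $O(\varepsilon)$ as long as $X$, $e$ and $\varepsilon$ are bounded.

*Statement 2.* Let $\mathbf j=(0,1,0)$ and $e_*=\eta\mathbf j$. The matrix $L(e_*)$ preserves the plane $\mathbf j^\perp$. Its determinant on that plane is
$$\frac{k_\Omega^2-\eta^2(J_3-J_2)(J_2-J_1)}{J_1J_3}<0 .$$
So it has an eigenvalue $\lambda>0$ with a unit eigenvector $v_*\perp e_*$.

Let $\Pi$ be the orthogonal projection onto $v_*^\perp$. For $v$ and $\nu$ near $v_*$, use the coordinates $z=(X,e-e_*,\Pi v,\Pi\nu)$. By (3) and (12),
$$\dot z=f_0(z)+f_1(z,R)+O(\varepsilon),$$
where $f_0,f_1$ are smooth and $f_1$ is linear in its matrix argument. By (13), the variable $\tilde z=z+f_1(z,\varepsilon R\hat v)$ satisfies
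$$\dot{\tilde z}=f_0(z)+f_1(z,\nu v^T)+O(\varepsilon). \tag{14}$$
The averaged vector field $f_0+f_1(\cdot,\nu v^T)$ is the coordinate form of
$$\dot X=\langle b,v\rangle X\hat\nu-\langle e,v\rangle\hat\nu-k_PX,\quad \dot e=\frac{k_I}2\langle GX,\hat\nu\rangle v,\quad\dot v=(I-vv^T)L(e)v,\quad\dot\nu=0 .$$
It vanishes at $z=0$ for every $b$. Let $H$ be its Jacobian there for $b=e_*$. Let $\mathcal E_s$ and $\mathcal E_u$ be the spectral subspaces of $H$ for the eigenvalues with negative and nonnegative real parts, respectively. Subscripts $s,u$ denote the corresponding components.

We claim that every matrix $X_0$ is the $X$-component of a vector in $\mathcal E_s$. If $\langle GX_0,\hat v_*\rangle=0$, then $H$ multiplies $(X_0,0,0,0)$ by $-k_P$. Since $\kappa=\frac{k_I}2\langle G\hat v_*,\hat v_*\rangle>0$, it remains to treat $X_0=\hat v_*$. The vectors $(x_1\hat v_*,x_2v_*,x_3\mathbf j,0)$ form an invariant subspace, on which the linearized system is
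$$\dot x_1=-k_Px_1-x_2-\eta x_3,\qquad\dot x_2=\kappa x_1,\qquad\dot x_3=-2a_2v_{*1}v_{*3}x_2-(\lambda+k_\Omega/J_2)x_3 .$$
The trace is negative, so some eigenvalue has negative real part. Its eigenvector has $x_1\ne0$, since otherwise the second equation gives $x_2=0$ and the first gives $x_3=0$. Normalizing $x_1=1$ and taking the real part proves the claim.

By the claim, there is a linear map $K:\mathcal E_u\to\{z:X=0\}$ with $(Kq)_u=q$. Choose $\mu\in(0,\lambda/2)$ such that $H+\mu I$ is Hurwitz on $\mathcal E_s$. Choose Euclidean norms $|\cdot|$ on the two subspaces for which the quadratic form of $H+\mu I$ is negative definite on $\mathcal E_s$ and positive definite on $\mathcal E_u$. Scale the first norm so that $|(Kq)_s|\le|q|$.

For small $\rho>0$ and $q\in\mathcal E_u$ with $|q|\le\rho/2$, take
$$z(0)=Kq,\qquad\varepsilon(0)=\rho^2,\qquad b=e(0),$$
and let $R(0)$ be the smallest rotation carrying $v(0)$ to $\nu(0)$. These data depend continuously on $q$. They satisfy $\bar A(0)=A(0)$, $\bar b(0)=0$ and $b=e_*+O(\rho)$.

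Put $\zeta=\exp(\mu t)\tilde z$. Then $\zeta(0)=Kq+O(\rho^2)$ is interior to the box $|\zeta_s|\le\rho$, $|\zeta_u|\le\rho$. While $\zeta$ remains in this box, a continuity argument using (12) gives $z=O(\rho)$ and $\varepsilon\le\rho^2\exp(-\lambda t/2)$. Hence (14) gives $\dot{\tilde z}=H\tilde z+O(\rho\|\tilde z\|+\varepsilon)$, that is,
$$\dot\zeta=(H+\mu I)\zeta+O(\rho^2).$$
For small $\rho$, it follows that $|\zeta_s|$ cannot reach $\rho$, and that $|\zeta_u|$ has positive derivative whenever $|\zeta_u|\ge\rho/4$.

We finish with the retract argument of Ważewski (1947). Suppose that all these solutions leave the box. They cross $|\zeta_u|=\rho$ transversally, so the exit value of $\zeta_u$ is a continuous map from the ball $|q|\le\rho/2$ to $\mathcal E_u\setminus\{0\}$. On the boundary sphere, $\zeta_u(0)=q+O(\rho^2)$ and $|\zeta_u|$ increases. The restriction to that sphere is therefore homotopic to the inclusion in $\mathcal E_u\setminus\{0\}$. Such a map cannot extend to the ball.

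So one solution stays in the box forever. For it $z\to0$, hence $e\to e_*$ and $\dot\varepsilon/\varepsilon\to-\lambda$. Since $\rho$ is arbitrarily small, statement 2 follows.

*Statement 3.* Take $p^*$, $U$, $\phi$ and $P$ from Lemma A.3, and let $r_U$ be the radius of $U$. By statements 3 and 4 of that lemma, we can choose a small closed ball $\mathcal B\subset\operatorname{int}U$, close to $p^*$, such that every $\beta\in\mathcal B$ has a nonzero spectral component along $\phi(\beta,0)$ and satisfies
$$\|P(\beta,0)-p^*\|+\big(\|\beta\|^2-\|P(\beta,0)\|^2\big)^{1/2}\le r_U/2. \tag{15}$$
Replacing $\phi$ by $-\phi$ if necessary, we may assume that this component is positive on $\mathcal B$. Define $\mathcal K=\{\beta/\theta:\beta\in\operatorname{int}\mathcal B,\ \theta>0\}$.

Let $b=\beta/\theta$ with $\theta$ small. All constants below are uniform in $\theta$, in $\beta\in\mathcal B$ and over $\mathcal D$. Rescale by
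$$s=t/\theta,\qquad\omega=\theta\Omega,\qquad p=\theta e,\qquad Y=\theta X,$$
write a prime for $d/ds$, and put $\vartheta=\theta k_\Omega$. Since $\theta^2V(0)=\|\beta\|^2+O(\theta)$, equation (4) gives
$$\|p\|^2\le\|\beta\|^2+O(\theta),\qquad Y=O(1),\qquad\theta\int_0^\infty\|Y\|^2ds\le C. \tag{16}$$
With $h=k_I\mathrm{Skew}(GY)^\vee$, equations (1), (3) and (11) give
$$R'=R\hat\omega,\quad p'=\theta R^Th,\quad Y'=O(1),\quad\omega'=(M(p)-\vartheta J^{-1})\omega+\tfrac12M(p)p+O(\theta). \tag{17}$$

Initially $\omega=O(\theta)$ and $p=\beta+O(\theta)$. By Gronwall's inequality, on any fixed interval $[0,s_0]$,
$$p=\beta+O(\theta),\qquad\omega=\tfrac12\big(\exp(sM(\beta))-I\big)\beta+O(\theta).$$
As $s\to\infty$, the main term of $\omega$ tends to infinity and its direction tends to $\phi(\beta,0)$, uniformly on $\mathcal B$. Now put $\varepsilon=1/\|\omega\|$ and $v=\varepsilon\omega$, and let $\xi$ be the deviation of $v$ from $\phi(p,\vartheta)$ defined in Lemma A.3. Given $r_1>0$, we can thus fix $s_0$ such that $\varepsilon\le r_1$ and $\|v-\phi\|\le r_1$ at $s_0$, for all small $\theta$.

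Consider the maximal interval starting at $s_0$ on which $p\in\operatorname{int}U$. While $\varepsilon$ and $\|v-\phi\|$ are small, (17) and Lemma A.3 give
$$\varepsilon'\le-c\varepsilon,\qquad(|\xi|^2)'\le-c|\xi|^2+C\big(\varepsilon^2+\theta^2\|Y\|^2\big).$$
If $r_1$ and $\theta$ are small enough, these inequalities keep both quantities small on the whole interval. Integrating and using (16), we obtain there
$$\varepsilon(s)\le r_1\exp(-c(s-s_0)),\qquad\int_{s_0}^s|\xi|^2\le C. \tag{18}$$

We now show that $P(p(s),\vartheta)$ is almost conserved. The transpose of (13), in the rescaled variables, reads
$$R^T=v\nu^T+(\varepsilon\hat vR^T)'+O(\varepsilon).$$
Insert this into $P'=\theta(D_pP)R^Th$. Because $(D_pP)\phi=0$, the first term contributes $O(\theta|\xi|\|Y\|)$. Integrate the second term by parts, noting that $D_pP$, $h$ and their derivatives in $s$ are bounded. By (16), (18) and the Cauchy–Schwarz inequality,
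$$\|P(p(s),\vartheta)-P(p(s_0),\vartheta)\|\le C\theta\Big(\int_{s_0}^s|\xi|\|Y\|+\sup_{[s_0,s]}\varepsilon+\int_{s_0}^s\varepsilon\Big)\le C\sqrt\theta .$$
Thus $P(p,\vartheta)=P(\beta,0)+O(\sqrt\theta)$. Statement 3 of Lemma A.3 and (16) then give
$$\|p-P(p,\vartheta)\|^2\le\|\beta\|^2-\|P(\beta,0)\|^2+O(\sqrt\theta).$$
By (15), $\|p-p^*\|\le r_U/2+O(\theta^{1/4})\le3r_U/4$. So $p$ never reaches the boundary of $U$, and (18) holds for all $s\ge s_0$.

Since $\|\Omega\|=1/(\theta\varepsilon)$ and $\|b\|$ is comparable to $1/\theta$, this is the asserted growth. Finally, $r_U\le\|p^*\|/3$ implies $\|p\|\ge\|\beta\|/2$, which is the bound on $e$. ∎

**Corollary 3.2.** *Initialize the observer with $\bar A(0)=A(0)$ and $\bar b(0)=0$. All solutions of (1), (2), (9) are bounded for all $\|b\|\le B$ if and only if $B\le b_*$. They are bounded for every bias if and only if two moments of inertia coincide.*

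**Proof.** Here $V(0)=\|b\|^2$. Apply statements 1 and 2 of Theorem 3.1. ∎

**Remark 3.3.** 1. The threshold does not involve $k_P$, $k_I$ or $F$, so no tuning of the observer raises it. For a well-damped body it is far above ordinary sensor biases. The result limits global guarantees and does not predict failure in routine operation.

2. The solutions in statement 2 start with a fast spin and may be exceptional. In statement 3, the set $\mathcal D$ may be a neighborhood of the state in which the body rests at the target with $\bar A=A$ and $\bar b=0$. So even almost global convergence fails for those biases.

3. If the term $\bar\Omega\times J\bar\Omega$ is removed from (9), the derivative of the kinetic energy is at most $-k_\Omega\|\Omega\|^2+C\|\Omega\|$. Then $\Omega$ is always bounded, and the conclusions of statement 1 hold for every bias and initial state.

## 4. CONCLUSION

We have replaced the boundedness hypothesis of the Chang–Lee observer by a necessary and sufficient condition on the speed limit. The same condition governs all bias estimators under finite-energy attitude noise. In closed loop with the controller (9), a body with distinct moments of inertia tolerates only the finite bias bound $b_*$, and suitable large biases spin it up from rest. Two questions remain open here: the smallest bias that produces an open set of diverging solutions, and the corresponding thresholds for other observers.

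## Appendix A. MATHEMATICAL PRELIMINARIES

Vectors and matrices carry the inner product $\langle Y,Z\rangle=\operatorname{tr}(Y^TZ)$ and its norm $\|\cdot\|$. We write $\mathrm{Sym}(Y)=(Y+Y^T)/2$ and $\mathrm{Skew}(Y)=(Y-Y^T)/2$. The hat map is defined by $\hat xy=x\times y$, and $\vee$ is its inverse.

**Lemma A.1.**

1. *For $x,y\in\mathbb R^3$, $Y\in\mathbb R^{3\times3}$ and $R\in\mathrm{SO}(3)$,*
$$\langle\hat x,\hat y\rangle=2\langle x,y\rangle,\qquad R\hat xR^T=\widehat{Rx},\qquad\hat x^2=xx^T-\|x\|^2I,$$
$$\|YR\|=\|Y\|,\qquad\|Y\hat x\|\le\|Y\|\|x\|,\qquad\langle Y,Y\hat x\rangle=0 .$$
2. *If $Q\in\mathrm{SO}(3)$ and $\|I-Q\|\le2$, then $\|I-Q\|\le2\|\mathrm{Skew}(Q)^\vee\|$.*
3. *Let $\varphi_n(t)=\min\{t-t_n,\,t_{n+1}-t\}$ on $[t_n,t_{n+1}]$. For every admissible motion and every $d\in\mathbb R^3$,*
$$\Big\|\int_{t_n}^{t_{n+1}}\varphi_nRd\,dt\Big\|\ge\frac{\delta_n^2}8\|d\|.$$

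**Proof.** Statement 1 is standard. A rotation through $\alpha\in[0,\pi]$ has $\|I-Q\|=2\sqrt2\sin(\alpha/2)$ and $\|\mathrm{Skew}(Q)^\vee\|=\sin\alpha$. The hypothesis of statement 2 means $\alpha\le\pi/2$, which gives the claim. In statement 3, the vector $Rd$ turns through at most one radian on the interval. Its component along its initial direction is thus at least $\|d\|\cos1\ge\|d\|/2$, while $\int\varphi_n\,dt=\delta_n^2/4$. ∎

Fix $N\ge0$ and let $T_k=t_{N+8k}$. We say that a $C^1$ curve $u$ of unit vectors *pursues* a curve $y$ if, on each $[T_k,T_{k+1}]$, it runs along a shortest spherical arc from $u(T_k)$ to $y(T_k)/\|y(T_k)\|$, with $\|\dot u\|\le w/2$ and zero speed at both ends. If $y(T_k)=0$, then $u$ stays constant on that interval. Such a parametrization exists because $w/2$ has integral $4>\pi$ over the interval. The rule uses only values at $T_k$, so it can be applied when $y$ is itself driven by $u$.

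**Lemma A.2.** *Suppose that on $[t_N,T]$ the curve $y$ is $C^1$, $y(t_N)=0$, $u$ pursues $y$, and $\|\dot y+u\|\le1/3$. Then, for an absolute constant $C_0$,*
$$\|y\|\le64\sup_{j\ge N}\delta_j,\qquad\int_{t_N}^{t_n}\|y\|^2dt\le C_0S_n\quad\text{whenever }t_N\le t_n\le T .$$

**Proof.** For $t\in[T_k,T_{k+1})$ let $m(t)=t-T_{k-1}$, where $T_{-1}=T_0$. Note that $\|\dot y\|\le2$.

Suppose $\|y(t)\|>4m(t)$. Then $k\ge1$, and both $y(T_{k-1})$ and $y(T_k)$ are within $\|y(t)\|/2$ of $y(t)$. Their directions lie in the spherical cap of radius $\pi/6$ about the direction of $y(t)$. The vector $u(t)$ lies on the shortest arc between these two directions, so it is in the cap too. Therefore
$$\frac d{dt}\|y\|\le-\frac{\sqrt3}2+\frac13<-\frac12 .$$
Since $m\le16\sup_{j\ge N}\delta_j$, the first bound follows.

Treating the cases $\|y\|>4m$ and $\|y\|\le4m$ separately, we also get
$$\frac d{dt}\|y\|^3+\|y\|^2\le112\,m^2 .$$
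For $T_k<t_n$, the integral of $m^2$ over $[T_k,\min\{T_{k+1},t_n\}]$ is at most $(\min\{T_{k+1},t_n\}-T_{k-1})^3$. This is the cube of a sum of at most 16 numbers $\delta_j$ with $j<n$, so it is at most 256 times the sum of their cubes. Each index $j$ occurs for at most two values of $k$. Integration gives the second bound. ∎

**Lemma A.3.** *Let $J_1<J_2<J_3$, and let $M$ be as in (10). There are a point $p^*\ne0$, a closed ball $U$ about $p^*$ of radius at most $\|p^*\|/3$, numbers $\vartheta_0,r,c>0$, and smooth maps $\phi,P:U\times[0,\vartheta_0]\to\mathbb R^3$, all depending only on $J$, with the following properties.*

1. *The matrix $\Lambda=M(p)-\vartheta J^{-1}$ has a simple positive eigenvalue with unit eigenvector $\phi(p,\vartheta)$. Its other eigenvalues have negative real parts.*
2. *For a unit vector $v$ with $\|v-\phi\|\le r$, let $\xi$ be the orthogonal projection of $v-\phi$ onto $\phi(p^*,0)^\perp$. Then $\langle v,\Lambda v\rangle\ge c$. There is a fixed Euclidean norm $|\cdot|$ such that $|\xi|$ is uniformly comparable to $\|v-\phi\|$, and $(|\xi|^2)'\le-c|\xi|^2$ along $v'=(I-vv^T)\Lambda v$ with $(p,\vartheta)$ held fixed.*
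3. *$(D_pP)\phi=0$, $P(p^*,0)=p^*$, and $\|p-P\|^2\le\|p\|^2-\|P\|^2$.*
4. *For $p$ in an open dense subset of $U$, the spectral decomposition of $p$ with respect to $M(p)$ has a nonzero component along $\phi(p,0)$.*

*These properties persist if $\phi$ is replaced by $-\phi$.*

**Proof.** The characteristic polynomial of $M(p)$ is
$$\lambda^3+(a_2a_3p_1^2-a_1a_3p_2^2+a_1a_2p_3^2)\lambda+2a_1a_2a_3p_1p_2p_3 .$$
On a small ball about $p^0=(1,0,1)$ the coefficient of $\lambda$ is positive. So there is exactly one real root $\lambda(p)$. It is simple and has the sign of $-p_2$, and the other two roots have real part $-\lambda(p)/2$. The corresponding unit eigenvector $\phi(p,\vartheta)$ of $\Lambda$ can be chosen real analytic near $(p^0,0)$, with
$$\phi(p,0)=(p_1,0,-p_3)/\|p\|\quad\text{when }p_2=0 .$$

Put $\chi=\langle p,\phi\rangle$. For $p_2=\vartheta=0$ we have $\chi=(p_1^2-p_3^2)/\|p\|$. Thus $\chi=0$ and $(D_p\chi)\phi=2$ at $(p^0,0)$. The vector $\phi(p^0,0)$ lies in the plane $p_2=0$. Hence the implicit function theorem gives a point $p^*$ near $p^0$ with $p_2^*<0$ at which, for $\vartheta=0$, we have $\chi=0$ and $(D_p\chi)\phi>1$. Statement 1 holds near $(p^*,0)$.

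The vector field in statement 2 vanishes at $\phi$. The eigenvalues of its linearization on the sphere are the other two eigenvalues of $\Lambda$ minus the positive one, so the linearization is Hurwitz. Take a quadratic Lyapunov function for it at $(p^*,0)$. By continuity, statement 2 holds when $U$, $\vartheta_0$ and $r$ are small. The vector field is odd in $v$, so the sign of $\phi$ does not matter.

For $(p,\vartheta)$ near $(p^*,0)$, let $P(p,\vartheta)$ be the point where the local integral curve of $\phi(\cdot,\vartheta)$ through $p$ meets $\{\chi=0\}$. By transversality, $P$ is smooth. It is constant along these curves, and $P(p^*,0)=p^*$. Parametrize such a curve by signed arc length $l$ from $P$. The first derivative of $\|p\|^2$ is $2\chi$, which vanishes at $l=0$, and the second derivative is $2(D_p\chi)\phi\ge2$. Hence
$$\|p\|^2-\|P\|^2\ge l^2\ge\|p-P\|^2,$$
which proves statement 3.

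Finally, let $\ell(p)$ be a real analytic left eigenvector of $M(p)$ for $\lambda(p)$ on the ball about $p^0$. When $p_2=0$, it is a nonzero multiple of $(a_3p_1,0,-a_1p_3)$. There $\langle\ell(p),p\rangle$ is a nonzero multiple of $a_3p_1^2-a_1p_3^2$. So this analytic function is not identically zero, and its zero set is closed and nowhere dense. This proves statement 4. ∎
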